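\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\splice}{\texttt{Splice}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Bernoulli Bandits Beyond Rank $1$:\\ A Matroid Dichotomy for Click Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Bernoulli rank-$1$ bandit, the agent picks one of $K$ options for each of two factors. Each picked option produces a hidden bit, and the reward is the AND of the bits. We replace AND by an arbitrary Boolean function $f$ of $m$ bits, and find all $f$ for which the problem is, after a burn-in, no harder than a $K$-armed bandit. Up to negating inputs, they are the indicators of the spanning sets of matroids. For a fixed matroid of rank $r$, the minimax $n$-step regret is $\Theta(\min\{n,\sqrt{Kn}+K^r\})$. For every other $f$, it is $\Omega(\min\{n,K\sqrt n\})$. A single efficient algorithm, which knows neither $f$ nor $n$, attains the upper bound for all matroids. Its leading term is $O(m\log(2m)\sqrt{Kn})$, and $\Omega(m\sqrt{Kn})$ is unavoidable for each of them. We also determine the effect of the ratio $\mu$ between the average and the best option of a factor. For matroids it is an additive term of order $K/\mu^{r-1}$, while for every other monotone $f$ it multiplies the leading term.
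\end{abstract}

\section{Introduction}

A click is the visible result of several hidden events. In the position-based model \cite{richardson} there are two: the item attracts the user, and the user examines its position. Katariya \emph{et al.} \cite{rank1,bernoulli} turned this model into the \emph{Bernoulli rank-$1$ bandit}, in which the agent chooses an item and a position and sees only whether both events occurred. With $K$ items and $K$ positions there are $K^2$ arms, yet their regret bounds are linear in $K$ as long as the average row and column rewards are at least a constant $\mu$. They ended \cite{bernoulli} with two limitations. Nothing is guaranteed outside the rank-$1$ model, and the right dependence on $\mu$ was unknown.

Behind both is the question of why the factors can be learned separately at all. Other click models combine hidden events in other ways. A page may be clicked when any of its items is attractive, when enough of them are, or by accident. Which of these rules keep the advantage of rank $1$?

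The `needle in a haystack' of \cite{bernoulli} shows that the answer is delicate. Suppose that only one item and one position are ever effective. Under the rule $y\wedge z$, the agent must search through $K^2$ pairs. But the first click ends the search, so it costs $O(K^2)$ regret however faint the needle is. Now allow accidental clicks, so that the rule is $x\vee(y\wedge z)$. A click no longer identifies the needle, and the regret grows to $\sqrt{K^2n}$. The similar-looking rule $x\wedge(y\vee z)$ has no such problem, and neither does the majority of three bits.

This paper classifies all Boolean rules. First, we prove a dichotomy. If a rule says that the successful factors span a matroid of rank $r$, its minimax regret is of order $\min\{n,\sqrt{Kn}+K^r\}$. Every rule that is not of this form, even after negating inputs, contains an unstructured bandit with $K^2$ arms. Second, we give an algorithm, \splice, that attains the upper bound without knowing the rule. Its bound has no logarithmic factors in $K$ or $n$. Although there are $K^m$ arms, its leading term is optimal within $O(\log 2m)$ for every matroid. Third, we find the minimax dependence on $\mu$ for every matroid, and show that matroids are the only monotone rules for which it is additive. The upper bounds come from an inequality for spanning probabilities, which we derive from a theorem of Br\"and\'en and Huh \cite{bh}.

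We write $[n]=\{1,\dots,n\}$ and identify $x\in\{0,1\}^m$ with the set $\{s:x_s=1\}$. Inequalities and functions of vectors are coordinatewise, and $(c,x_{-s})$ is $x$ with coordinate $s$ set to $c$. The Bernoulli KL divergence is $d(p,q)$, and we use the bound $d(p,q)\le(p-q)^2/(q(1-q))$.

\section{Setting}

A \emph{rule} is a function $f:\{0,1\}^m\to\{0,1\}$ that depends on all of its $m\ge1$ inputs. Each \emph{factor} $s\in[m]$ has $K\ge2$ \emph{options}. An instance assigns an unknown mean $p_s(i)\in[0,1]$ to option $i$ of factor $s$. At each time, the agent pulls an arm $a\in[K]^m$. Fresh independent bits $X_s\sim\mathrm{Ber}(p_s(a_s))$ are drawn, and the agent observes only its reward $f(X)$. A reward of $1$ is a \emph{click}.

Let $F:[0,1]^m\to[0,1]$ be the multilinear extension of $f$, and let $p(a)=(p_s(a_s))_{s\in[m]}$. Arm $a$ has mean $F(p(a))$, and $p^*$ is the largest of these means. If $A_t$ is the arm pulled at time $t$, the regret is
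\[
R(n)=\E\sum_{t=1}^n\big(p^*-F(p(A_t))\big).
\]
The minimax regret $R^*_f(K,n)$ is the infimum, over algorithms that know $f$ and $n$, of the supremum of $R(n)$ over instances. The Bernoulli rank-$1$ bandit is the case $f(x)=x_1\wedge x_2$.

A matroid on $[m]$ is a nonempty family of \emph{independent} sets that is closed under subsets and satisfies \emph{augmentation}: if $I,J$ are independent and $|J|=|I|+1$, then $I+e$ is independent for some $e\in J\setminus I$ \cite{oxley}. Its maximal sets are its \emph{bases}, and their common size is its \emph{rank}. A set \emph{spans} if it contains a basis. The indicator of the spanning sets is the \emph{spanning rule} of the matroid. It depends on all inputs exactly when every element lies in some basis.

We call $f$ \emph{matroidal} if it becomes a spanning rule when some of its inputs are negated. Negating input $s$ only replaces $p_s$ by $1-p_s$, which the agent cannot see. So results for spanning rules carry over to matroidal rules.

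\section{\splice{} Algorithm}

\splice{} is shown in Algorithm~\ref{alg}. It runs one learner for each factor, and learner $s$ holds a distribution $\pi_s$ over its options. It also keeps an \emph{anchor} $\nu$, a distribution over arms inherited from the previous stage.

Let $H=\sum_{k=1}^m1/k$. The \emph{sampler} $\sigma(\pi,\nu)$ draws a set $S\subseteq[m]$ and an arm $a$ as follows.
\begin{enumerate}
\item With probability $7/8$, let $S=[m]$. Otherwise draw $k\in[m]$ with probability $1/(kH)$, and let $S$ be a uniformly random subset of size $k$.
\item Independently draw $b\sim\nu$ and $a_s\sim\pi_s$ for $s\in S$. Set $a_s=b_s$ for $s\notin S$.
\end{enumerate}

\begin{algorithm}[t]
\caption{\splice}\label{alg}
\begin{algorithmic}[1]
\STATE $\nu_0\gets$ uniform on $[K]^m$, \quad $N_0\gets\lceil10^6m^2H^2K\rceil$
\FOR{stage $\ell=0,1,\dots$}
\STATE $N_\ell\gets2^\ell N_0$, \quad $\eta\gets N_\ell^{-1/2}$, \quad $\gamma\gets2K/N_\ell$
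\STATE $q_s\gets$ uniform on $[K]$ for all $s$; \ draw $\tau$ uniformly from $[N_\ell]$
\FOR{round $t=1,\dots,N_\ell$}
\STATE $\pi_s\gets(1-\gamma)q_s+\gamma/K$ for all $s$, \quad $\sigma_t\gets\sigma(\pi,\nu_\ell)$
\STATE \textbf{if} $t=\tau$ \textbf{then} $\nu_{\ell+1}\gets$ the distribution of the arm drawn by $\sigma_t$
\STATE Draw $(S,a)\sim\sigma_t$ and pull $a$; repeat with fresh draws until a click occurs
\FORALL{$s\in S$, where $(S,a)$ is the draw that was clicked}
\STATE $\hat g(i)\gets\mathbf 1\{i=a_s\}/\pi_s(i)$ for all $i\in[K]$
\STATE $q_s(i)\gets\big(q_s(i)^{-1/2}-\eta\hat g(i)+\lambda\big)^{-2}$, with $\lambda\ge0$ such that the new entries sum to $1$
\ENDFOR
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

A round lasts until the next click, so the learners need not know how rare clicks are. The update in line 11 is mirror descent with the Tsallis entropy, a form of the INF algorithm of Audibert and Bubeck \cite{inf}.

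The anchor guards against a failure of coordination. If several learners favor bad options at once, clicks may almost vanish, and no learner can restore them alone. Splicing a few of their choices into an arm from the anchor reveals who is at fault. The probabilities $1/(kH)$ are chosen so that the loss relative to the anchor is shared among the learners with the weights of the Shapley value \cite{shapley}.

An anchor is stored as $m$ vectors and a pointer to the previous anchor, which is consulted only when $S\ne[m]$. So the memory is $O(mK\log(2n))$ and a draw takes $O(mK)$ expected time. Each click requires at most $m$ one-dimensional root searches.

\section{Analysis}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $f$ be any rule, $K\ge2$, and $n\ge1$.
\begin{enumerate}
\item[(a)] If $f$ is matroidal with rank $r$, then $R^*_f(K,n)=\Theta(\min\{n,\sqrt{Kn}+K^r\})$, with constants that depend only on $m$, and polynomially.
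\item[(b)] Otherwise, $R^*_f(K,n)\ge\frac{2^{-m}}{12}\min\{n,K\sqrt n\}$.
\end{enumerate}
\end{theorem}

Part (a) follows from two finer statements. For a monotone rule, let
\[
y_s=\max_ip_s(i),\qquad \bar x_s=\frac1K\sum_ip_s(i),\qquad \mu(p)=\min_s\frac{\bar x_s}{y_s},
\]
with $0/0=1$. Then $p^*=F(y)$, and $\mu(p)\ge1/K$ always. For rank-$1$ bandits, $\mu(p)$ is at least the parameter $\mu$ of \cite{bernoulli}, which does not divide by $y_s$.

\begin{theorem}\label{thm:upper}
For every spanning rule of rank $r$, every instance with $\mu(p)\ge\mu>0$, and every $n$, the regret of \splice{} satisfies
\[
R(n)\le1500\,mH\sqrt{Knp^*}+\frac{20\,mHN_0}{r\mu^{r-1}}
=O\Big(m\log(2m)\sqrt{Knp^*}+\frac{(m\log 2m)^3K}{r\mu^{r-1}}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $f$ be a monotone rule, $\mu\in[1/K,1/2]$, and $n\ge1$. Every algorithm has an instance with $\mu(p)\ge\mu$ on which
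\begin{enumerate}
\item[(a)] $R(n)\ge\frac1{600}\min\big\{n,\ m\sqrt{Kn}+\frac K{r\mu^{r-1}}\big\}$, if $f$ is a spanning rule of rank $r$;
\item[(b)] $R(n)\ge\frac1{96}\min\big\{n,\ \frac1\mu\sqrt{Kn},\ K\sqrt n\big\}$, if $f$ is not a spanning rule.
\end{enumerate}
\end{theorem}

Taking $\mu=1/K$ and using $R(n)\le n$ gives Theorem~\ref{thm:main}(a). Theorem~\ref{thm:upper} is proved in Appendix~\ref{app:upper}, and the lower bounds are proved in Appendix~\ref{app:lower}. Here we prove the property of matroids that makes the upper bound possible.

We use one deep result. Br\"and\'en and Huh \cite[Theorems 4.10 and 2.30]{bh} proved that for a matroid on a set $E$ with rank function $\mathrm{rk}$, and for $0<q\le1$, the polynomial
\[
\sum_{A\subseteq E}q^{-\mathrm{rk}(A)}\,w_0^{|E|-|A|}\prod_{e\in A}w_e
\]
is Lorentzian, and hence log-concave on the positive orthant. Set $w_0=1$, multiply by $q^{\mathrm{rk}(E)}$, and let $q\to0$. This shows that
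\begin{equation}\label{eq:bh}
w\mapsto\sum_{A\text{ spans}}\ \prod_{e\in A}w_e\quad\text{is log-concave on }(0,\infty)^E.
\end{equation}

\begin{lemma}\label{lem:key}
Let $f$ be a spanning rule of rank $r$. Then $w\mapsto\log F(1-e^{-w})$ is concave on $(0,\infty)^m$. Moreover, for all $x\le y$ in $[0,1]^m$,
\begin{equation}\label{eq:key}
F(x)\big(F(y)-F(x)\big)\le2\log(2r)\,F(y)\sum_{s=1}^m(y_s-x_s)\,\partial_sF(x).
\end{equation}
\end{lemma}

The $s$-th term of the sum is the gain from improving factor $s$ alone. So once $F(x)$ is a constant fraction of $F(y)$, a joint improvement is never much larger than the sum of the single improvements. The rule $x_1\vee(x_2\wedge x_3)$ violates this at $x=(\frac12,0,0)$ and $y=(\frac12,1,1)$, where the sum is zero.

\begin{proof}
Replace each element $s$ by $M$ parallel copies of weight $w_s/M$. A set of copies spans exactly when the elements that it represents do. For this matroid, the polynomial in \eqref{eq:bh} equals
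\[
\prod_s(1+w_s/M)^M\cdot F\big(1-(1+w/M)^{-M}\big).
\]
It is log-concave in $w$ and converges to $e^{\sum_sw_s}F(1-e^{-w})$ as $M\to\infty$. Since $\sum_sw_s$ is linear, the first claim follows.

Next we show that for $\theta\in[0,1]$,
\begin{equation}\label{eq:thin}
F(x+\theta(y-x))-F(x)\ge\theta^r\big(F(y)-F(x)\big).
\end{equation}
Couple random sets $X\subseteq Y$, independently across elements, with inclusion probabilities $x$ and $y$. Add each element of $Y\setminus X$ to $X$ independently with probability $\theta$. With probability $F(y)-F(x)$, the set $Y$ spans and $X$ does not. In that case at most $r$ elements of $Y\setminus X$ complete $X$ to a spanning set, and all of them are added with probability at least $\theta^r$. This proves \eqref{eq:thin}.

By continuity, it suffices to prove \eqref{eq:key} for $x\in(0,1)^m$. Let $z=(y-x)/(1-x)\in[0,1]^m$ and $x(t)=1-(1-x)e^{-tz}$. By the first claim, $\phi(t)=\log F(x(t))$ is concave for $t\ge0$. Its slope at $0$ is $\Gamma/F(x)$, where $\Gamma$ is the sum in \eqref{eq:key}.

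Take $t=\log(2r)$. Since $1-e^{-tz}\ge z(1-e^{-t})$, we have $x(t)\ge x+(1-\frac1{2r})(y-x)$. Since $(1-\frac1{2r})^r\ge\frac12$, inequality \eqref{eq:thin} gives $F(x(t))\ge(F(x)+F(y))/2$. Using $\log c\ge1-1/c$,
\[
\frac{t\,\Gamma}{F(x)}\ge\phi(t)-\phi(0)\ge\frac{F(y)-F(x)}{F(x)+F(y)}\ge\frac{F(y)-F(x)}{2F(y)}.\qedhere
\]
\end{proof}

\paragraph{Outline of the remaining proofs.}
A round with click probability $v$ has expected regret $u=p^*/v-1$. In a stage of $N$ rounds, the learners ensure that the sum of the single improvements is on average $O(m\sqrt{K/N})$ relative to $v$. The spliced draws then force $v$ to be nearly as large as the value of the anchor, and Lemma~\ref{lem:key} forces it toward $p^*$. As a result, the average of $u$ drops by a factor of $4$ per stage, up to an error of $O(mH\sqrt{K/N})$, while the stages only double in length.

For Theorem~\ref{thm:main}(b), we show that every rule that is not matroidal can be reduced to one of four forms by fixing inputs. Each form hides a pair of options in a noisy haystack.

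\section{Examples}

\subsection{Matroidal rules}

The table lists some spanning rules. In each case, for fixed $m$ and any $\mu\in[1/K,1/2]$, the minimax regret over instances with $\mu(p)\ge\mu$ is of order $\min\{n,\sqrt{Kn}+K/\mu^{r-1}\}$. The same algorithm attains all of these rates.

\begin{center}
\begin{tabular}{lll}
\hline
A click occurs when & Matroid & Rank $r$\\
\hline
the item attracts and the position is examined & free & $2$\\
all $m$ factors succeed (a rank-$1$ tensor) & free & $m$\\
some item on the page attracts & uniform & $1$\\
at least $k$ factors succeed & uniform & $k$\\
each of $k$ groups contains a success & partition & $k$\\
the working links connect all $V$ nodes of a network & graphic & $V-1$\\
\hline
\end{tabular}
\end{center}

\subsection{Other rules}

The position-based model with accidental clicks, $x\vee(y\wedge z)$, is not matroidal, since its minimal true sets have different sizes. For this rule, Theorem~\ref{thm:main}(b) is tight up to a constant. To see this, merge $y$ and $z$ into one factor with $K^2$ options, and repeat each option of $x$ exactly $K$ times. The rule becomes an OR, and Theorem~\ref{thm:upper} together with $R(n)\le n$ gives regret $O(\min\{n,K\sqrt n\})$.

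A page with two item-position pairs, where the agent sees only whether the page was clicked, has the rule $(x_1\wedge y_1)\vee(x_2\wedge y_2)$. Fixing $y_1=1$ gives the previous rule, so this one is hard too.

Closely related objectives can fall on different sides. In a triangle of unreliable links, connecting all three nodes is the majority rule, which is matroidal. Connecting two given nodes is $x\vee(y\wedge z)$, which is not.

\section{Related Work}

Rank-$1$ bandits were introduced by Katariya \emph{et al.} \cite{rank1}. The Bernoulli version \cite{bernoulli} is our starting point. It used the small variance of rare clicks to weaken a multiplicative dependence on $1/\mu$. Trinh \emph{et al.} \cite{trinh} later attained the asymptotically optimal coefficient of $\log n$, with an additive term that depends on the instance. These are gap-dependent bounds for the AND of two bits. On a fixed instance they are eventually smaller than our gap-free bound. Low-rank matrix and tensor bandits \cite{jedra,zhou} generalize the model through linear algebra. That kind of rank does not explain our dichotomy, since $x\wedge(y\vee z)$ and $x\vee(y\wedge z)$ both give reward tensors of rank at most $2$.

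The closest general model is the factored bandit of Zimmert and Seldin \cite{factored}, whose algorithm also needs no knowledge of the reward function. They measure the gap of an option under the least favorable choice of the other factors. This gap is zero in a needle instance, so their bound does not apply there. Running one learner per factor is known as sparring \cite{ailon,factored}. Lemma~\ref{lem:key} and the anchor are what give it a global guarantee here. Repeating a decision until a designated outcome occurs is a device from MNL bandits \cite{mnl}. Our lower bounds use the change of measure of Auer \emph{et al.} \cite{auer}, and the rate $m\sqrt{Kn}$ is familiar from additive rewards \cite{cohen}.

Cascading bandits \cite{cascade,combcascade} have OR and AND rewards, but reveal some of the individual bits. So does recent work on learning to test series systems and to evaluate Boolean functions cheaply \cite{hu,harada}. In matroid bandits \cite{matroidbandits}, the matroid constrains the actions and the reward is linear. In our problem no matroid is assumed. It emerges as the condition for low regret.

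The log-concavity of matroid polynomials is due to Br\"and\'en and Huh \cite{bh} and Anari \emph{et al.} \cite{alov}; see also Eur and Huh \cite{eur}. It has been used to sample spanning sets and to estimate network reliability \cite{alov,chen}. The first claim of Lemma~\ref{lem:key} is a short consequence of this theory. The monotone case of Lemma~\ref{lem:minor} is a form of the classical local augmentation axiom for matroids.

\section{Conclusions}

Among all Boolean ways of combining hidden events into a click, the minimax regret has leading order $\sqrt{Kn}$ exactly for the matroidal ones. For these, the rank determines the burn-in and its dependence on $\mu$, and the rule need not be known.

Our upper and lower bounds differ by a factor of $O(\log 2m)$ in the leading term and by a polynomial in $m$ in the burn-in. The constants in \splice{} are large, and we have not evaluated it empirically. We leave open gap-dependent bounds for general matroids, and the exact power of $K$ for each rule that is not matroidal.

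\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Assume $p^*>0$, since otherwise there is no regret, and let the algorithm run forever. For a distribution $\sigma$ over arms, let $v(\sigma)$ be its click probability and let $u(\sigma)=p^*/v(\sigma)-1\ge0$. Every sampler of stage $\ell$ has $v\ge\frac78(2/N_\ell)^mp^*$, so all expectations below are finite.

Round $t$ of a stage has expected length $1/v_t$, where $v_t=v(\sigma_t)$. By Wald's identity, its expected regret given the past is $u_t=u(\sigma_t)$. Let $U_\ell=\E\sum_{t=1}^{N_\ell}u_t$ be the expected regret of stage $\ell$.

Fix a round with distributions $\pi$ and anchor $\nu$, and let $x_s=\ip{\pi_s}{p_s}\le y_s$. Draw $S$ and $b$ as the sampler does. Define the random vector $Z$ by $Z_s=x_s$ for $s\in S$ and $Z_s=p_s(b_s)$ for $s\notin S$. By multilinearity, $v_t=\E_{S,b}F(Z)$. The gain from replacing $\pi_s$ by a best option of factor $s$ is
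\[
G_{t,s}=\E_{S,b}\big[\mathbf 1\{s\in S\}(y_s-x_s)\,\partial_sF(Z)\big].
\]
The integrand is nonnegative because $f$ is monotone. Let $G_t=\sum_sG_{t,s}$. Conditionally on the history before stage $\ell$, Lemma~\ref{lem:learner} gives
\begin{equation}\label{eq:learners}
\E\sum_{t=1}^{N_\ell}\frac{G_t}{v_t}\le12m\sqrt{KN_\ell}.
\end{equation}

\paragraph{The first stage.}
Here $\nu$ is uniform. Keep only the terms of $G_t$ with $S=\{s\}$. Each such set has probability at least $1/(8mH)$, so
\[
G_t\ge\sum_sP(S=\{s\})\big(F(y_s,\bar x_{-s})-F(x_s,\bar x_{-s})\big)\ge\frac1{8mH}\sum_sF(y_s,\bar x_{-s})-v_t.
\]
We claim that the last sum is at least $r\mu^{r-1}p^*$. Let $Y$ be a random set with independent inclusion probabilities $y$. Since $\bar x\ge\mu y$, the $s$-th term is at least the probability that $Y$ spans after each element other than $s$ is kept independently with probability $\mu$. The set $Y$ contains a basis with probability $p^*$. Given such a $Y$, for each of the $r$ elements $s$ of a fixed basis in it, the other $r-1$ are kept with probability $\mu^{r-1}$. This proves the claim.

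It follows that $p^*/v_t\le\frac{8mH}{r\mu^{r-1}}(1+G_t/v_t)$. By \eqref{eq:learners} and the choice of $N_0$,
\begin{equation}\label{eq:first}
U_0\le\frac{8mH}{r\mu^{r-1}}\big(N_0+12m\sqrt{KN_0}\big)\le\frac{9mHN_0}{r\mu^{r-1}}.
\end{equation}

\paragraph{Later stages.}
Let $\ell\ge1$. The anchor $\nu_\ell$ comes from a round of stage $\ell-1$ whose index is uniform and independent of that stage. Hence $\E u(\nu_\ell)=U_{\ell-1}/N_{\ell-1}$. Sum Lemma~\ref{lem:round} over the rounds of stage $\ell$ and apply \eqref{eq:learners}. With $B_\ell=108\,mH\sqrt{KN_\ell}\le N_\ell/8$, we get
\[
U_\ell\le\frac{N_\ell}8\E u(\nu_\ell)+B_\ell\big(1+\E u(\nu_\ell)\big)\le\frac{U_{\ell-1}}2+B_\ell.
\]
Therefore $\sum_{\ell=0}^LU_\ell\le2U_0+2\sum_{\ell=1}^LB_\ell$ for every $L$.

\paragraph{Total regret.}
Let $L$ be the smallest index with $N_0+\dots+N_L\ge2np^*$. If $L\ge1$, then $N_L=2N_{L-1}<4np^*$. So in all cases
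\[
2\sum_{\ell=1}^LB_\ell\le\frac{216}{1-2^{-1/2}}\,mH\sqrt{4Knp^*}\le1500\,mH\sqrt{Knp^*}.
\]
The number of clicks in $n$ pulls is stochastically dominated by $\mathrm{Bin}(n,p^*)$. By the Chernoff bound, stage $L$ ends within $n$ pulls with probability at most $e^{-np^*/3}$. So stages after $L$ contribute at most $np^*e^{-np^*/3}\le2$ to $R(n)$. Together with \eqref{eq:first}, this proves the theorem. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

In each construction, some factors have one \emph{hidden} option, placed uniformly and independently at random. All other options of a factor are \emph{ordinary} and share one mean. We bound the regret averaged over the hidden options. An input is fixed to $0$ or $1$ by giving all of its options that mean, which does not decrease $\mu(p)$.

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

Fix a basis $B$. We prove the bounds $\min\{n,T\}/16$, where $T=K/(r\mu^{r-1})$, and $\min\{n,m\sqrt{Kn}\}/288$. The larger of the two implies the claim.

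\paragraph{The burn-in.}
Fix the inputs outside $B$ to $0$. In each factor of $B$, the hidden option has mean $1$ and ordinary options have mean $\beta\in[0,\mu]$, where $\beta+(1-\beta)/K=\mu$. Then $\mu(p)=\mu$. An arm that misses $j$ hidden options has mean $\beta^j$, so every suboptimal arm has a gap of at least $1/2$.

Compare this with a reference instance in which every arm has mean $\beta^r$. Couple the two runs through the randomness of the algorithm and one uniform variable per reward. The mean of a fixed arm is at least $\beta^r$ and averages to $\mu^r$, and the reference run is independent of the hidden options. So the runs first differ at any given pull with probability at most $\mu^r-\beta^r\le r\mu^{r-1}/K=1/T$.

Hence pull $t$ is optimal with probability at most $(t-1)/T+K^{-r}\le t/T$. Since $\mu\le1/2$, we have $T\ge2$. Summing over $t\le T/2$ gives regret at least $\frac14\min\{n,\lfloor T/2\rfloor\}\ge\min\{n,T\}/16$.

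\paragraph{The leading term.}
For $s\in[m]$, let $C_s=\{b\in B:B-b+s\text{ is a basis}\}$. This set is nonempty, and $C_b=\{b\}$ for $b\in B$. The element $s$ lies in the closure of $C_s$, and hence in the closure of $B-b$ whenever $b\notin C_s$.

Let $w$ be a probability vector on $B$ that maximizes $\sum_{s\in[m]}\log w(C_s)$. All of its entries are positive. So all partial derivatives are equal, and averaging them with the weights $w_b$ identifies their value:
\begin{equation}\label{eq:kkt}
\sum_{s:\,b\in C_s}\frac1{w(C_s)}=m\quad\text{for every }b\in B.
\end{equation}
In particular, $w_b\ge1/m$. Let $\varepsilon=\min\{\frac1{8m},\frac19\sqrt{K/n}\}$, and choose the means as follows.
\begin{itemize}
\item For $b\in B$, ordinary options have mean $1-w_b/2$, and the hidden one has mean $1-w_b/2+\varepsilon$.
\item For $s\notin B$, ordinary options have mean $\varepsilon/w(C_s)$, and the hidden one has twice this mean.
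\end{itemize}
These means lie in $[0,1]$, and $\mu(p)\ge1/2$.

Fix any arm and any $b\in B$. The following three events are independent.
\begin{enumerate}
\item[(i)] All bits in $B-b$ equal $1$. This has probability at least $1/2$.
\item[(ii)] All bits $s\notin B$ with $b\in C_s$ equal $0$. By \eqref{eq:kkt}, this has probability at least $1-2m\varepsilon\ge3/4$.
\item[(iii)] Bit $b$ equals $0$. This has probability at least $3w_b/8$.
\end{enumerate}
Their intersection $E_b$ has probability at least $w_b/8$, and the events $E_b$ are disjoint. On $E_b$ there is no click, but turning on any bit $s$ with $b\in C_s$ would produce one. On the other hand, all bits in $B$ equal $1$ with probability at least $1/2$. So every arm has mean in $[1/2,7/8]$.

The derivative $\partial_sF$ is the probability that bit $s$ is pivotal. For $b\in B$, events (i) and (ii) give $\partial_bF\in[3/8,1]$. For $s\notin B$, the events $E_b$ give $\partial_sF\ge w(C_s)/8$. Also $\partial_sF\le w(C_s)/2$, because $s$ is pivotal only if some bit in $C_s$ equals $0$. Thus switching any one factor of any arm from an ordinary to the hidden option raises the mean by between $\varepsilon/8$ and $\varepsilon$.

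Fix $s$ and the hidden options of the other factors. Apply Lemma~\ref{lem:hidden}, with the reference instance in which all options of $s$ are ordinary. The average divergence is at most $10\varepsilon^2/K\le1/(8n)$. So the hidden option of $s$ is missed at least $n/4$ times in expectation. The gap of an arm is at least $\varepsilon/8$ times the number of hidden options that it misses. The regret is therefore at least $m\varepsilon n/32\ge\min\{n,m\sqrt{Kn}\}/288$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

By Lemma~\ref{lem:minor}(a), we can fix inputs so that the rule becomes $x\vee(y\wedge z)$. Let
\[
\Delta=\tfrac1{12}\min\big\{1,\ \mu^{-1}\sqrt{K/n},\ K/\sqrt n\big\}.
\]
All options of $x$ have mean $1/2$. The hidden and ordinary means are $1$ and $\mu$ for $y$, and $2\Delta$ and $2\mu\Delta$ for $z$. Then $\mu(p)\ge\mu$, and an arm that misses $j$ hidden options has mean $1/2+\Delta\mu^j$.

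Against the constant reference $1/2+\Delta\mu^2$, the average divergence is at most $6\Delta^2(2\mu^2/K+1/K^2)\le1/(8n)$. By Lemma~\ref{lem:hidden}, at least $n/4$ pulls are suboptimal in expectation. Each has a gap of at least $\Delta/2$, so the regret is at least $n\Delta/8$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}

Fix and negate inputs to reach one of the forms in Lemma~\ref{lem:minor}(b). For each form we give a vector of ordinary means, with value $v$, and changes to two of its coordinates. Either change alone leaves the value at $v$. Both together raise it to $v+\Delta$, for any prescribed $\Delta\in(0,\kappa/2]$, where $\kappa=\min\{v,1-v\}$.
\begin{itemize}
\item For $x\vee(y\wedge z)$, we have $F=x+(1-x)yz$. Start at $(\frac12,0,0)$, and change $y$ to $1$ and $z$ to $2\Delta$.
\item For the multiplexer, $F=xy+(1-x)z$. Start at $(0,\frac12,\frac12)$, and change $x$ to $1$ and $y$ to $\frac12+\Delta$.
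\item For $\mathrm{EQ}_k$, we have $F(\frac12+\alpha,\frac12+\beta,\frac12,\dots,\frac12)=2^{1-k}(1+4\alpha\beta)$. Start at $\alpha=\beta=0$, and change $\alpha$ to $\frac12$ and $\beta$ to $2^{k-2}\Delta$.
\item For $\neg\mathrm{EQ}_k$, do the same with the sign of $\beta$ reversed.
\end{itemize}
In all cases $\kappa\ge2^{1-m}$. Give the changed means to the hidden options of the two factors, and let $\Delta=\frac\kappa6\min\{1,K/\sqrt n\}$. Against the constant reference $v$, the average divergence is
\[
\frac{d(v,v+\Delta)}{K^2}\le\frac{4\Delta^2}{\kappa K^2}\le\frac1{8n}.
\]
By Lemma~\ref{lem:hidden}, the regret is at least $n\Delta/4\ge\frac{2^{-m}}{12}\min\{n,K\sqrt n\}$. \qed

\section{Technical Lemmas}

The first two lemmas use the notation of Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:learner}
Consider a stage with $N$ rounds, and condition on the history before it. The updates are well defined, and $\E\sum_{t=1}^NG_{t,s}/v_t\le12\sqrt{KN}$ for every factor $s$.
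\end{lemma}

\begin{proof}
We drop the index $s$ from $q$ and $\pi$, and let $i^*$ be a best option of factor $s$. Set $\hat g=0$ in rounds whose clicked draw has $s\notin S$. Note that $N\ge144K$, so $\gamma\le1/2$.

Let $h(i)=\eta\hat g(i)\sqrt{q(i)}$. Since $\pi(i)\ge q(i)/2+2/N\ge2\sqrt{q(i)/N}$, we have $h(i)\le1/2$. So $\zeta(i)=q(i)^{-1/2}-\eta\hat g(i)$ is positive. Also $\sum_i\zeta(i)^{-2}\ge1$, so the normalizing $\lambda\ge0$ exists.

Consider the potential $\Phi(q)=q(i^*)^{-1/2}+\sum_i\sqrt{q(i)}$, which is positive and starts at $2\sqrt K$. After an update, it equals $\zeta(i^*)+\lambda+\sum_i(\zeta(i)+\lambda)^{-1}$. This expression is convex in $\lambda$, and its derivative vanishes at the normalizing value. So it is at most its value at $\lambda=0$. Since
\[
\frac1{\zeta(i)}=\frac{\sqrt{q(i)}}{1-h(i)}\le\sqrt{q(i)}\,\big(1+h(i)+2h(i)^2\big),
\]
summing over rounds gives
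\begin{equation}\label{eq:omd}
\sum_t\big(\hat g_t(i^*)-\ip{q_t}{\hat g_t}\big)\le\frac{2\sqrt K}\eta+2\eta\sum_t\sum_iq_t(i)^{3/2}\hat g_t(i)^2.
\end{equation}

The clicked draw of round $t$ is distributed as a draw of $\sigma_t$ conditioned on a click. So, given the past, $\hat g_t(i)$ has mean
\[
g_t(i)=\frac1{v_t}\E_{S,b}\big[\mathbf 1\{s\in S\}F(p_s(i),Z_{-s})\big]
\]
and second moment $g_t(i)/\pi_t(i)$. Here $\ip{\pi_t}{g_t}\le1$, and $g_t(i)\le g_t(i^*)$ by monotonicity. By multilinearity, $\delta_t=g_t(i^*)-\ip{\pi_t}{g_t}$ equals $G_{t,s}/v_t$.

Since $q_t\le\pi_t/(1-\gamma)$, we have $\ip{q_t}{g_t}\le\ip{\pi_t}{g_t}+2\gamma\le2$. By the Cauchy--Schwarz inequality,
\[
\sum_i\frac{q_t(i)^{3/2}g_t(i)}{\pi_t(i)}\le2\sum_i\sqrt{q_t(i)}\,g_t(i)\le2\sqrt{\ip{q_t}{g_t}\sum_ig_t(i)}\le2\sqrt{2K(1+\delta_t)}.
\]
Let $D=\E\sum_t\delta_t$. Taking expectations in \eqref{eq:omd} and using Jensen's inequality,
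\[
D\le4K+2\sqrt{KN}+4\sqrt{2K(N+D)}\le8\sqrt{K(N+D)}\le8\sqrt{KN}+4D\sqrt{K/N}.
\]
The last term is at most $D/3$, so $D\le12\sqrt{KN}$.
\end{proof}

\begin{lemma}\label{lem:round}
In every round with anchor $\nu$,
\[
u_t\le\frac{u(\nu)}8+9H\big(1+u(\nu)\big)\frac{G_t}{v_t}.
\]
\end{lemma}

\begin{proof}
For $0\le k\le m$, let $V_k=\E F(Z)/p^*$ when $S$ is a uniformly random subset of size $k$. Then $V_k\in[0,1]$, $V_0=v(\nu)/p^*$, and $V_m=F(x)/p^*$. Let $D=\max_k(V_0-V_k)\ge0$.

For $k\ge1$, draw $S$ uniformly of size $k$ and $s$ uniformly from $S$, and let $e_k=\E[(y_s-x_s)\partial_sF(Z)]\ge0$. The set $S-s$ is uniform of size $k-1$, so
\[
p^*(V_{k-1}-V_k)=\E\big[(p_s(b_s)-x_s)\,\partial_sF(Z)\big]\le e_k.
\]
Hence $\sum_ke_k\ge p^*D$. In the second branch of the sampler, size $k$ contributes $\frac18\cdot\frac1{kH}\cdot ke_k$ to $G_t$. So this branch contributes at least $p^*D/(8H)$ in total.

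The first branch contributes $\frac78\sum_s(y_s-x_s)\partial_sF(x)$. By Lemma~\ref{lem:key} and $\log(2r)\le2\log(m+1)\le2H$, this is at least $p^*V_m(1-V_m)/(8H)$. With $\xi=8HG_t/p^*$, we have shown that
\[
V_m(1-V_m)+D\le\xi.
\]

Let $\bar V=\sum_{k\ge1}V_k/(kH)$ and $V=v_t/p^*=\frac78V_m+\frac18\bar V$. Each of $V_m$, $\bar V$ and $V$ is at least $V_0-D$. Therefore
\begin{align*}
V_0(1-V_m)&\le(V_m+D)(1-V_m)\le\xi,\\
V_0(1-\bar V)&\le V_0(1-V_0)+D\le V(1-V_0)+2\xi.
\end{align*}
Combining these with weights $\frac78$ and $\frac18$ gives $V_0(1-V)\le\frac18V(1-V_0)+\frac98\xi$. Dividing by $VV_0$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:hidden}
Let $c$ be uniform on a finite set, let $M_0$ and $M_c$ assign Bernoulli means to arms, and let $\mathcal A_c$ be sets of arms. Suppose that every arm $a$ satisfies $P(a\in\mathcal A_c)\le1/2$ and $\E\,d(M_0(a),M_c(a))\le1/(8n)$. Then any algorithm run on $M_c$ for $n$ steps makes at least $n/4$ pulls outside $\mathcal A_c$, in expectation over $c$ and the run.
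\end{lemma}

\begin{proof}
Under $M_0$ the run is independent of $c$, so at least $n/2$ pulls fall outside $\mathcal A_c$ in expectation. By the chain rule, the KL divergence between the laws of the run under $M_0$ and under $M_c$ averages to at most $1/8$. By Pinsker's and Jensen's inequalities, their total variation distance averages to at most $1/4$. So the expected number of such pulls changes by at most $n/4$.
\end{proof}

A \emph{restriction} of a Boolean function is obtained by fixing some, possibly none, of its inputs. Let $\mathrm{EQ}_k$ be the indicator that $k$ bits are all equal.

\begin{lemma}\label{lem:minor}
\begin{enumerate}
\item[(a)] A monotone Boolean function that is neither identically $0$ nor the indicator of the spanning sets of a matroid has the restriction $x\vee(y\wedge z)$.
\item[(b)] A rule that is not matroidal has a restriction that equals, up to negating and permuting inputs, one of the following: $x\vee(y\wedge z)$; the multiplexer $(x\wedge y)\vee(\neg x\wedge z)$; $\mathrm{EQ}_k$ with $k\ge2$; or $\neg\mathrm{EQ}_k$ with $k\ge2$.
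\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\mathcal I$ be the family of sets whose complement has value $1$. It is nonempty and closed under subsets. If it were a matroid, the function would indicate the spanning sets of the dual matroid. So augmentation fails for some $I,J\in\mathcal I$ with $|J|=|I|+1$. Choose such a pair with $|I\setminus J|$ minimal. Then $I\not\subseteq J$, so we can pick $e\in I\setminus J$ and let $I'=I-e$.

By minimality, applied to $I'$ and a subset of $J$ of size $|I|$ that contains $I\cap J$, there is $e_1\in J\setminus I$ with $I'+e_1\in\mathcal I$. By minimality again, applied to $I'+e_1$ and $J$, there is another $e_2\in J\setminus I$ with $I'+e_1+e_2\in\mathcal I$. Neither $I+e_1$ nor $I+e_2$ is in $\mathcal I$.

Fix the inputs in $I'$ to $0$, and all others except $e,e_1,e_2$ to $1$. As a function of $(e,e_1,e_2)$, the restriction is $1$ at $(0,1,1)$ and $(1,0,0)$, and $0$ at $(0,0,1)$ and $(0,1,0)$. Being monotone, it is $x\vee(y\wedge z)$.

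(b) Call a function \emph{tame} if it is identically $0$ or, after negating inputs, indicates the spanning sets of a matroid. Irrelevant inputs are allowed here. Let $g$ be a restriction of the rule that is not tame and has the fewest inputs. If $g$ can be made monotone by negating inputs, part (a) applies.

Otherwise $g$ has an input $x$ in which it strictly increases for one setting of the other $k\ge1$ inputs, and strictly decreases for another. No tame function behaves this way. So by minimality, any two such settings differ in every coordinate. After negating inputs, they are $\emptyset$ and $[k]$. Every other setting agrees with each of these two somewhere, so $x$ is not pivotal there. Thus
\[
g(x,\emptyset)=x,\qquad g(x,[k])=\neg x,\qquad g(x,S)=h(S)\ \text{ for }\emptyset\ne S\ne[k].
\]
If $k=1$ or $h$ is constant, then $g$ or $\neg g$ is the indicator of two antipodal points. So $g$ is $\mathrm{EQ}_{k+1}$ or $\neg\mathrm{EQ}_{k+1}$ up to negating inputs. Assume from now on that $k\ge2$ and $h$ is not constant.

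Fix any input $i\in[k]$ to $0$. The resulting function is tame and depends on $x$ increasingly. So it indicates the spanning sets of a matroid after negating some set $A\subseteq[k]-i$ of inputs. Since $x$ is pivotal only at $S=\emptyset$, the set $A$ is the only set that does not span but spans together with $x$. Every basis that contains $x$ yields such a set, so $A+x$ is the only basis that contains $x$. Hence a set that contains $x$ spans if and only if it contains $A$.

For nonempty $S\subseteq[k]-i$, this says that $h(S)=g(1,S)=1$ if and only if $S\cap A=\emptyset$. Since $i$ was arbitrary, the set $P=\{j:h(\{j\})=1\}$ satisfies
\[
h(S)=1\iff S\subseteq P\qquad\text{for all }\emptyset\ne S\ne[k].
\]
The same argument with all inputs negated gives a set $Q$ such that $h(S)=1$ if and only if $[k]\setminus S\subseteq Q$.

As $h$ is not constant, $P$ and $Q$ are nonempty proper subsets of $[k]$. For $j\in P$ we have $h(\{j\})=1$, which forces $Q=[k]-j$. So $|P|=1$ and $|Q|=k-1$. By symmetry $|Q|=1$, and hence $k=2$. If $P=\{1\}$, then $g(0,c_1,c_2)=c_1$ and $g(1,c_1,c_2)=\neg c_2$, and the case $P=\{2\}$ is symmetric. So $g$ is the multiplexer up to negating and permuting inputs.
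\end{proof}

\end{document}
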